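# Matrix-free signal reconstruction in Gaussian compressive sensing: a reduction to denoising and an entropy formula

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Derivative-free methods for compressive sensing use the sensing matrix only through products with it and its transpose. We study all methods of this kind for an $m\times n$ Gaussian matrix, Gaussian noise of level $\sigma>0$ and signals of norm at most $R$. Only products are counted. We show that any method with at most $c(\varepsilon)m/\log(2+R/\sigma)$ products can be converted, signal by signal, into a Gaussian denoiser. No prior or structure is assumed. This gives a formula, with the sharp constant, for the number of measurements that such methods need on an arbitrary bounded signal class. It also shows that each of them can be replaced by an iteration with $O(\varepsilon^{-1}\log(2+R/\sigma))$ products, losing a factor $1+\varepsilon$ in the number of measurements and in the sum of the squared error and $\sigma^2$. For i.i.d. finite-alphabet signals below the measurement threshold, and all but countably many sampling rates, we determine the necessary number of products to leading order as the noise vanishes. The leading constant is a conditional entropy.

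*Key words and phrases.* Compressed sensing, derivative-free method, matrix–vector complexity, denoising, message passing.

## 1. Introduction

We consider the reconstruction of a signal or image $z\in\mathbb R^n$ from the observation
$$b=Tz+r,\tag{1.1}$$
where $T\in\mathbb R^{m\times n}$ is the sensing matrix and $r$ is noise. When $z$ is sparse, it is common to solve
$$\min_z\Big\{\tfrac12\|Tz-b\|^2+\tau\|z\|_1\Big\}.\tag{1.2}$$
Xiao, Wang and Hu [17] split $z$ into positive and negative parts and wrote (1.2) as the equation
$$F(x):=\min\{x,\,Gx+\mathbf c\}=0,\qquad x\in\mathbb R^{2n},\tag{1.3}$$
in which $Gx+\mathbf c$ is formed from one product with $T$ and one with $T^\top$. Ibrahim, Kumam, Abubakar and Abubakar [10] gave a three-term derivative-free projection method for (1.3), and compared its iteration count and reconstruction error with those of three other methods on Gaussian matrices. Behind such comparisons lies a general question. For a given class of signals or images, how few measurements and products can any method use?

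The known answers connect reconstruction with denoising. Approximate message passing (AMP) [1, 8] turns a denoiser into a reconstruction method. Donoho, Johnstone and Montanari [7] proposed that the number of measurements it needs equals the normalized worst-case risk of the denoiser. See [2] for Lipschitz denoisers and [14] for convex penalties. Metzler, Maleki and Baraniuk [12] developed this principle for images. They also observed that it has no converse for unrestricted decoders, since one exact measurement determines a sparse binary vector.

Celentano, Montanari and Wu [5], and then Montanari and Wu [13], proved that Bayes AMP is optimal among first-order methods. These are the closest earlier lower bounds. They assume i.i.d. signal entries, Lipschitz updates, and a number of iterations that is fixed as $n\to\infty$. Lower bounds against arbitrary adaptive products are known for eigenvalue problems and linear systems [4, 6, 15]. A parallel line of work compares AMP with low-degree polynomials [9].

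Motivated by these results, we prove a converse to the denoising principle for arbitrary signals and arbitrary matrix-free methods, and we compute the cost of going beyond that principle for digital signals. Let $T$ have independent $N(0,1)$ entries, let $r\sim N(0,\sigma^2I)$ with $\sigma>0$, and let $\|z\|\le R$.

* Suppose that a method uses $k\le c(\varepsilon)m/\log(2+R/\sigma)$ products. Then a single denoiser, at noise variance about $(\sigma^2+D)/m$, has squared error at most $D+\varepsilon(\sigma^2+D)$ on every signal that the method recovers to squared error $D$ (Theorem 3.1).
* This determines the number of measurements that such methods need on any bounded class (Theorem 3.2). It also shows that logarithmically many products do as well as $k$ products, up to factors $1+\varepsilon$ (Corollary 3.1).
* Let $z$ have i.i.d. entries from a finite alphabet, and let $\sigma^2=\varsigma^2n$. Below the measurement threshold, and outside a countable set of sampling rates, the optimal number of products is $(H_*+o(1))\,n/\log(1/\varsigma)$ as $n\to\infty$ and then $\varsigma\to0$. Here $H_*$ is the entropy per entry that remains when denoising stalls (Theorem 4.1).

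Computation between products is unrestricted. This strengthens the lower bounds, but the denoisers and decoders that we construct may take exponential time.

Section 2 gives the definitions and the algorithm. Section 3 proves the reduction to denoising and its consequences. Section 4 treats digital signals and image classes. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The letter $g$ denotes a standard Gaussian vector, logarithms are natural, and $C$ denotes absolute constants.

## 2. Preliminaries and Algorithm

A *method with $k$ products*, where $k\ge1$, receives $b$ and an independent random seed. At each of at most $k$ steps it chooses a vector and receives its product with $T$ or with $T^\top$. It then returns an estimate $\hat z$. All choices are arbitrary Borel functions of the information received. This includes every method that works by evaluating (1.3), whatever its direction, line search or continuation rule.

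A *denoiser* is a possibly randomized Borel map $\psi:\mathbb R^n\to\mathbb R^n$. A denoiser for one noise level also serves for any smaller level, since noise can be added. For $K\subset\mathbb R^n$, let $\Gamma_K(D)$ be the infimum of the numbers $\nu^{-2}$ for which some denoiser satisfies
$$\mathbb P\big(\|\psi(z+\nu g)-z\|^2\le D\big)\ge\tfrac12\quad\text{for all }z\in K.$$
We put
$$m_K(D):=\sup_{D'\ge D}\,(\sigma^2+D')\,\Gamma_K(D'),\qquad D_\varepsilon:=D+\varepsilon(\sigma^2+D).\tag{2.4}$$

We recall five standard facts.

**(P1)** Let a standard Gaussian matrix $T$ be queried adaptively, using a seed independent of $T$. Let $V$ and $U$ be the spans of the vectors multiplied so far by $T$ and by $T^\top$. Given the past, $P_U^\perp TP_V^\perp$ is distributed as $P_U^\perp\tilde TP_V^\perp$, where $\tilde T$ is an independent copy of $T$. This is the conditioning technique of [1, 3].

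**(P2)** Let $M=\sum_i c_i\Pi_ig_i\in\mathbb R^m$. Suppose that each $g_i$ is standard Gaussian given the past, that the scalar $c_i$ and the orthogonal projection $\Pi_i$ depend only on the past, and that $\sum c_i^2\le1$. Then, for $\lambda,\varepsilon\in(0,1)$,
$$\mathbb E e^{\lambda\|M\|^2/2}\le(1-\lambda)^{-m/2},\qquad \mathbb P\big(\|M\|^2>(1+\varepsilon)m\big)\le e^{-\varepsilon^2m/8}.$$
To see this, integrate $\mathbb Ee^{\langle x,M\rangle}\le e^{\|x\|^2/2}$ over $x\sim N(0,\lambda I)$, and then use Markov's inequality with $\lambda=\varepsilon/(1+\varepsilon)$.

**(P3)** For Borel $\varphi:\mathbb R^n\to[0,1]$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb E\varphi(x'+\nu g)\big)^2\le e^{\|x-x'\|^2/\nu^2}\,\mathbb E\varphi(x+\nu g).$$

**(P4)** For a Borel set $A$, we have $\mathbb P(g\in A)\,\mathbb P(\operatorname{dist}(g,A)\ge s)\le e^{-s^2/4}$ (see [11]).

**(P5)** A Gaussian vector $\xi\in\mathbb R^d$ with covariance $\Sigma$ and any mean satisfies
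$$\mathbb E\big[\sigma^{-d}e^{-\|\xi\|^2/(2\sigma^2)}\big]\le\det(\sigma^2I+\Sigma)^{-1/2}.$$

AMP adds a correction to the gradient step so that the input of the denoiser resembles $z$ plus Gaussian noise. The correction involves the derivative of the denoiser, and our denoisers need not even be continuous. We therefore orthogonalize the residuals, in the spirit of [13], estimate the required coefficients from a small block of rows, and add a little fresh noise.

**Algorithm 2.1.**

**Initialization.** Choose $\vartheta\in(0,1/4)$, $\eta\in(0,1)$, an iteration count $N$, and denoisers $\psi_i$ with noise levels $\nu_i>0$ for $0\le i<N$. Split $(T,b)$ into row blocks $(T',b')$ and $(T'',b'')$ of sizes $m'=m-m''$ and $m''=\lceil\vartheta m\rceil$. For each $l\le N$, fix an $\eta$-net $\mathcal N_l$ in the unit ball of $\mathbb R^l$ with at most $(3/\eta)^l$ points. Let $U'$ and $U''$ be empty matrices. Set $z^0=0$ and $i=0$.

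**Step 0.** Compute $\rho'=b'-T'z^i$ and $\rho''=b''-T''z^i$. If $\rho'$ is not in the column space of $U'$, append its normalized Gram–Schmidt component to $U'$, and extend $U''$ by $\rho''$ in the same way. Let $l$ be the current number of columns.

**Step 1.** Let $a\in\mathcal N_l$ be nearest to $U''^\top\rho''/(\nu_i\sqrt{m'm''})$. Draw a fresh standard Gaussian vector $g^i$ and compute
$$d^i=T'^\top U'a+\sqrt{1-\|a\|^2}\,g^i.$$

**Step 2.** Compute $y^i=z^i+\nu_id^i$ and $z^{i+1}=\psi_i(y^i)$.

**Step 3.** Set $i:=i+1$. If $i=N$, return $z^N$. Otherwise go to Step 0.

Each iteration uses one product with $T$ and one with $T^\top$, as does one evaluation of (1.3).

## 3. Complexity analysis

We work under the following conditions.

1. The entries of $T$ are independent $N(0,1)$ variables.
2. The noise $r\sim N(0,\sigma^2I_m)$ is independent of $T$, and $\sigma>0$.
3. The signal does not depend on $(T,r)$, and $\|z\|\le R$.

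The first lemma is the main step. It imitates a run of any method from one noisy copy of the signal.

**Lemma 3.1.** *Let $k\le\min\{m,n\}$, $\varepsilon\in(0,1)$ and $D\ge0$. Put*
$$w=\sigma^2+D,\qquad \varrho=1+\frac R{\sqrt w},\qquad L=\log\frac{5m\varrho}k,\qquad \nu^2=\frac{w}{(1+2\varepsilon)m}.$$
*For every method with $k$ products there is a randomized procedure that maps $y\in\mathbb R^n$ to a subspace $W$ of dimension at most $k+1$ and a function $J:\mathbb R^n\to[0,(\sqrt w/\sigma)^k]$, with the following properties.*

*(a) If $D<\|z\|^2\le R^2$ and $y=z+\nu g$, then*
$$\mathbb P\big(\|\hat z-z\|^2\le D\big)^2\le e^{CkL}\Big(\mathbb E\big[J(z)\mathbf 1\{\operatorname{dist}(z,W)^2\le D\}\big]+e^{-\varepsilon^2m/8}\Big).$$

*(b) For all fixed $y,x,x'\in\mathbb R^n$ and $\zeta\in(0,1]$,*
$$\mathbb EJ(x)\le\Big(\frac3\varepsilon\Big)^{k/2},\qquad \mathbb E\big[J(x)J(x')\mathbf 1\{\operatorname{dist}(x',W+\mathbb Rx)\ge\zeta\sqrt w\}\big]\le\Big(\frac3{\varepsilon\zeta}\Big)^{k}.$$

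*Proof.* Rescale so that $w=1$, and hence $\sigma\le1$. Call step $i$ *right* if it asks for $Tv_i$ and *left* if it asks for $T^\top u_i$. By linearity, and by adding unused queries, we may assume that there are exactly $k$ steps, that the $v_i$ are orthonormal, and that the $u_i$ are orthonormal. Let $V_i$ and $U_i$ be their spans after $i$ steps, and put $V_{k+1}=V_k+\mathbb R\hat z$.

The space $V_{j+1}$ is determined by the first $j$ steps. Since $\|z\|^2>D$, the event $\|\hat z-z\|^2\le D$ implies one of the events
$$A_j=\{\operatorname{dist}(z,V_j)^2>D\ge\operatorname{dist}(z,V_{j+1})^2\},\qquad 0\le j\le k.$$
Fix $j$. Sums and products marked "left" or "right" run over the steps $i\le j$ of that type, and $\ell$ is the number of these left steps. Put $s_i=\sigma^2+\operatorname{dist}(z,V_i)^2$. On $A_j$ we have $s_i>1$ for all $i\le j$.

*Step 1: the true density.* The new part of an answer is $p_i=P^\perp_{U_{i-1}}Tv_i$ at a right step and $f_i=P^\perp_{V_{i-1}}T^\top u_i$ at a left step. The *transcript* consists of the seed, $b$, and these vectors for $i\le j$. By telescoping,
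$$T=T_j+P_{U_j}^\perp TP_{V_j}^\perp,\qquad T_j:=\sum_{\rm right}p_iv_i^\top+\sum_{\rm left}u_if_i^\top .$$
In particular, the transcript determines all answers received.

Let $\Lambda$ be the measure on transcripts obtained by giving $b$ Lebesgue measure, independently of $T$. By (P1), under $\Lambda$ each $p_i$ or $f_i$ is conditionally standard Gaussian in its subspace. The true law has density $\Phi$ relative to $\Lambda$, equal to the conditional expectation of the noise density at $b-Tz$. With $e=b-T_jz$, (P1) gives
$$\Phi=(2\pi)^{-m/2}\sigma^{-\ell}s_j^{-(m-\ell)/2}\exp\Big(-\sum_{\rm left}\frac{\langle u_i,e\rangle^2}{2\sigma^2}-\frac{\|P^\perp_{U_j}e\|^2}{2s_j}\Big).\tag{3.5}$$

*Step 2: a family of substitute laws.* Put $\eta_0=\sqrt k/(16m\varrho)$. Let $\Theta$ be the set of pairs $\theta=(\alpha,t)$ with
$$\alpha\in\eta_0\mathbb Z^k,\quad\|\alpha\|\le\varrho,\quad t\in(k/m)\mathbb Z,\quad 1\le t\le\varrho^2+1.$$
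A volume comparison gives $|\Theta|\le e^{CkL}$. The numbers $\alpha_i$ and $t$ are guesses for $\langle v_i,z\rangle$ and $s_j$.

Define a law $Q_\theta$ on transcripts as follows. Put $t_0=t+\|\alpha\|^2$, draw $b\sim N(0,t_0I)$, and put $h_0=b/t_0$. Let the method choose its queries, and answer them by these rules.

* At a right step, put $t_i=t_{i-1}-\alpha_i^2$, draw $p_i\sim N\big(\alpha_ih_{i-1},(t_i/t_{i-1})P^\perp_{U_{i-1}}\big)$, and put $h_i=(t_{i-1}h_{i-1}-\alpha_ip_i)/t_i$.
* At a left step, put $t_i=t_{i-1}$ and $a_i=\langle u_i,h_{i-1}\rangle$, draw $f_i\sim N\big(a_iP^\perp_{V_{i-1}}z,P^\perp_{V_{i-1}}\big)$, and put $h_i=h_{i-1}-a_iu_i$.

We have $1\le t_i\le3\varrho^2$ and $t_ih_i=P_{U_i}^\perp\big(b-\sum_{l\le i,\ \rm right}\alpha_lp_l\big)$. At a right step, expanding the squares shows that
$$\frac{t_{i-1}}{t_i}\|p_i-\alpha_ih_{i-1}\|^2-\|p_i\|^2=t_i\|h_i\|^2-t_{i-1}\|h_{i-1}\|^2 .$$
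At a left step, the density is multiplied by $\exp\big(a_i\langle f_i,z\rangle-a_i^2(s_i-\sigma^2)/2\big)$, and $\|h_{i-1}\|^2=\|h_i\|^2+a_i^2$. By induction, the density of $Q_\theta$ relative to $\Lambda$ is
$$\Phi_\theta=(2\pi)^{-m/2}t_j^{-(m-\ell)/2}e^{-t_j\|h_j\|^2/2}\prod_{\rm left}t_i^{-1/2}\exp\Big(a_i\langle f_i,z\rangle-\frac{a_i^2}2(t_i+s_i-\sigma^2)\Big).\tag{3.6}$$

*Step 3: comparison.* Consider a transcript in $A_j$. At right steps $i\le j$, let $\alpha_i$ be $\langle v_i,z\rangle$ rounded away from zero to $\eta_0\mathbb Z$. Set the other $\alpha_i$ to zero, and let $t$ be $s_j$ rounded up to $(k/m)\mathbb Z$. Then $\theta\in\Theta$, $t_i\ge s_i$ for all $i\le j$, and $t_j/s_j\le1+k/m$.

Define
$$\omega=\sum_{\rm right}(\langle v_i,z\rangle-\alpha_i)p_i,\qquad M_i=h_i+\sum_{l\le i,\ \rm left}a_lu_l,$$
and, at left steps,
$$J_i(x)=\frac1\sigma\exp\Big(-\frac{(\langle u_i,b-T_ix\rangle-\sigma^2a_i)^2}{2\sigma^2}\Big).\tag{3.7}$$
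The quantity squared in (3.7) is a function of the steps before $i$, minus $\langle f_i,x\rangle$.

Since $p_l\perp u_i$ for $l>i$, we have $u_i^\top T_j=u_i^\top T_i$, and
$$\langle u_i,e\rangle=t_ia_i-\langle f_i,z\rangle-\langle u_i,\omega\rangle,\qquad P_{U_j}^\perp e=t_jh_j-P_{U_j}^\perp\omega .$$
In (3.5) we use
$$\frac1\sigma e^{-\langle u_i,e\rangle^2/(2\sigma^2)}=J_i(z)\,e^{-a_i\langle u_i,e\rangle+\sigma^2a_i^2/2},\qquad -\frac{\|P_{U_j}^\perp e\|^2}{2s_j}\le-\langle h_j,e\rangle+\frac{s_j}2\|h_j\|^2 .$$
After division by (3.6), the exponent that remains is at most
$$\langle M_j,\omega\rangle+\frac12\sum_{\rm left}(s_i-t_i)a_i^2+\frac12(s_j-t_j)\|h_j\|^2\le\langle M_j,\omega\rangle .$$
Therefore, with $\tilde J=\prod_{\rm left}J_i$,
$$\Phi\le(9\varrho^2)^{k/2}e^X\tilde J(z)\,\Phi_\theta,\qquad X:=\eta_0\|M_j\|\max_{\pm}\Big\|\sum_{\rm right}\pm p_i\Big\|.\tag{3.8}$$

*Step 4: removal of $X$.* Now fix any $\theta\in\Theta$. Let $Q'_\theta$ be obtained from $Q_\theta$ by weighting the conditional law of $f_i$ by $J_i(z)$ and renormalizing, at each left step with $s_i>1$. By (P5), the normalizing constant is at most $s_i^{-1/2}\le1$. Hence
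$$\mathbf 1_{A_j}\tilde J(z)\,dQ_\theta\le dQ'_\theta.\tag{3.9}$$

The right steps have the same conditional laws under $Q'_\theta$ as under $Q_\theta$. So we may write $p_i=\alpha_ih_{i-1}+\tilde p_i$, where $\tilde p_i=\sqrt{t_i/t_{i-1}}\,P^\perp_{U_{i-1}}g_i$. At such a step,
$$M_i-M_{i-1}=-\frac{\alpha_i}{\sqrt{t_it_{i-1}}}P^\perp_{U_{i-1}}g_i,\qquad \frac{\alpha_i^2}{t_it_{i-1}}=\frac1{t_i}-\frac1{t_{i-1}}.$$
At a left step $M_i=M_{i-1}$. Also $M_0\sim N(0,I/t_0)$. The squared coefficients of $M_i$ thus sum to $1/t_i\le1$, and (P2) applies to each $M_i$. It also applies to $k^{-1/2}\sum_{\rm right}\pm\tilde p_i$ for each of the $2^k$ sign sequences.

Let $\Xi$ be the largest norm among these at most $2^{k+1}$ vectors. Since $\|h_i\|\le\|M_i\|$,
$$X\le\eta_0\sqrt k\,(\|\alpha\|+1)\,\Xi^2\le\frac{k\,\Xi^2}{8m}.$$
Taking $\lambda=k/(2m)$ in (P2) gives $\mathbb E_{Q'_\theta}e^{2X}\le2^{k+1}e^{k/2}$.

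Let $S$ be the event $\sum_{\rm left}a_i^2\le(1+\varepsilon)m$. Since $\sum_{\rm left}a_i^2\le\|M_j\|^2$, (P2) also gives $Q'_\theta(S^c)\le e^{-\varepsilon^2m/8}$. By (3.8), (3.9) and the Cauchy–Schwarz inequality for the measure on the left of (3.9),
$$\mathbb P(A_j)\le e^{CkL}\sum_{\theta\in\Theta}\Big(\mathbb E_{Q_\theta}\big[\mathbf 1_{A_j\cap S}\tilde J(z)\big]+e^{-\varepsilon^2m/8}\Big)^{1/2}.\tag{3.10}$$

*Step 5: the procedure.* Choose $j\in\{0,\dots,k\}$ and $\theta\in\Theta$ uniformly. Put $\Gamma=\nu^{-2}=(1+2\varepsilon)m$, and draw a Brownian bridge $Y$ in $\mathbb R^n$ from $Y(0)=0$ to $Y(\Gamma)=\Gamma y$. Follow the rules of Step 2, in which only the left steps involve $z$.

At a left step, put $S_i=\sum_{l\le i,\ \rm left}a_l^2$. If $S_i>(1+\varepsilon)m$, stop and return $W=\{0\}$ and $J=0$. Otherwise take
$$f_i=a_i^{-1}P^\perp_{V_{i-1}}\big(Y(S_i)-Y(S_i-a_i^2)\big),$$
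or a fresh standard Gaussian vector in $V_{i-1}^\perp$ if $a_i=0$. After $j$ steps return
$$W=V_{j+1},\qquad J(x)=\tilde J(x)\,\mathbf 1\{\operatorname{dist}(x,V_j)^2>D\}.$$

If $y=z+\nu g$, then $Y(s)-sz$ is a standard Brownian motion. The length of each increment is chosen before the increment is read, so on $S$ the transcript has law $Q_\theta$. Summing (3.10) over $j$ and applying the Cauchy–Schwarz inequality to the sum over $(j,\theta)$ proves (a).

For (b), fix $y$. Given the past, and provided the procedure has not stopped, $f_i$ is Gaussian with covariance
$$\frac{\Gamma-S_i}{\Gamma-S_i+a_i^2}P^\perp_{V_{i-1}}\succeq\frac\varepsilon3P^\perp_{V_{i-1}}.$$
If $\operatorname{dist}(x,V_{i-1})^2>D$, then (P5) bounds the conditional mean of $J_i(x)$ by $(3/\varepsilon)^{1/2}$. Suppose also that $\operatorname{dist}(x',V_{i-1}+\mathbb Rx)\ge\zeta$. The Gram matrix $\Sigma$ of $P^\perp_{V_{i-1}}x$ and $P^\perp_{V_{i-1}}x'$ then satisfies $\det(\sigma^2I+\Sigma)\ge(\sigma^2+D)\zeta^2=\zeta^2$. So the conditional mean of $J_i(x)J_i(x')$ is at most $3/(\varepsilon\zeta)$.

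These distance conditions depend only on the past. They are implied by the indicators in $J$ and in (b), because $V_{i-1}\subset V_j\subset W$. Multiplying the bounds over the left steps proves (b). □

Lemma 3.1 will give a denoiser with an exponentially small chance of success. The next lemma makes it reliable, by combining the blowing-up argument of information theory with selection on an independent observation.

**Lemma 3.2.** *Let $\psi$ be a denoiser, $\nu>0$, $B\ge1$ and $\varepsilon\in(0,1)$. There is a denoiser $\tilde\psi$ such that, for all $z$ and $\rho$, the bound $\mathbb P(\|\psi(z+\nu g)-z\|\le\rho)\ge e^{-B}$ implies*
$$\mathbb P\Big(\Big\|\tilde\psi\Big(z+\frac{\nu g}{\sqrt{1+2\varepsilon}}\Big)-z\Big\|\le\rho+\frac{13\nu\sqrt B}\varepsilon\Big)\ge1-3e^{-B}.$$

*Proof.* By adding and subtracting multiples of an auxiliary Gaussian vector, split the input into independent observations $y_1=z+\nu g_1/\sqrt{1+\varepsilon}$ and $y_2=z+\nu g_2/\sqrt\varepsilon$. Draw $N_0=\lceil e^{17B/\varepsilon}\rceil$ candidates $\psi\big(y_1+\nu\sqrt{\varepsilon/(1+\varepsilon)}\,g\big)$, with fresh randomness for each. Return the candidate nearest to $y_2$.

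Let $q(g_1)$ be the conditional probability that one candidate is within $\rho$ of $z$. Since $\mathbb Eq\ge e^{-B}$, the set $A=\{q\ge e^{-2B}\}$ has Gaussian measure at least $e^{-2B}$. By (P4), $\operatorname{dist}(g_1,A)^2<12B$ except with probability $e^{-B}$. In that case (P3) gives
$$q(g_1)\ge e^{-4B-12B/\varepsilon}\ge e^{-16B/\varepsilon}.$$
Except with a further probability $e^{-B}$, some candidate is then within $\rho$ of $z$. Let $x_*$ be the first such candidate.

The candidates are independent of $g_2$, and $\log N_0\le18B/\varepsilon$. So, except with probability $e^{-B}$, every candidate $x$ satisfies
$$\langle y_2-z,x-x_*\rangle\le s\|x-x_*\|,\qquad s=\nu\sqrt{38B}/\varepsilon .$$
For the returned candidate $x$ this gives
$$\|x-z\|^2-\|x_*-z\|^2\le2\langle y_2-z,x-x_*\rangle\le2s\big(\|x-z\|+\|x_*-z\|\big).$$
Hence $\|x-z\|\le\rho+2s$, as required. □

We next show that an event which is exponentially unlikely for $z+\nu_ig$ is also exponentially unlikely for the point $y^i$ of Algorithm 2.1, as long as $z^i$ is accurate enough.

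**Lemma 3.3.** *For $\vartheta\in(0,1/4)$ and $\beta>0$ there are $\eta,c>0$ with the following property. Run Algorithm 2.1 with $N\le cm$, and let $B_i$ be the event*
$$\sigma^2+\|z^i-z\|^2\le(1-2\vartheta)^3\nu_i^2m.$$
*Then, for every $z$, every $i<N$ and every Borel $\varphi:\mathbb R^n\to[0,1]$,*
$$\mathbb E\big[\mathbf 1_{B_i}\varphi(y^i)\big]\le e^{-cm}+e^{\beta m}\big(\mathbb E\varphi(z+\nu_ig)\big)^{1/2}.$$

*Proof.* Since $m\ge1/c$, we may assume that $m$ is large and that $m'\ge(1-2\vartheta)m$. Put $\bar T=[T,\ r/\sigma]$ and $e^i=(z-z^i,\sigma)$. Then $\bar T$ is standard Gaussian and $b-Tz^i=\bar Te^i$.

Let $q_1,q_2,\dots$ be the Gram–Schmidt basis of $e^0,e^1,\dots$, skipping dependent vectors. Let $u_1,u_2,\dots$ be the Gram–Schmidt basis of $\bar T'q_1,\bar T'q_2,\dots$. When $q_l$ appears, reveal first $\bar Tq_l$ and then $\bar T'^\top u_l$. These answers determine the run. By (P1), $\bar T'q_l$ is almost surely outside the span of its predecessors, so the $u_l$ are the columns of $U'$. After the run, continue with arbitrary orthonormal directions until $l=N$, appending Gaussian columns to $\bar T$ if necessary.

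We have $u_l\perp\bar T'q_s$ for $s<l$. Hence (P1) gives
$$\bar T'^\top u_l=\chi_lq_l+\tilde g_l-\sum_{s\le l}\langle q_s,\tilde g_l\rangle q_s .$$
Here $\chi_l$ has the chi distribution with $m'-l+1$ degrees of freedom. The $\tilde g_l$ are independent standard Gaussian vectors, whose components along $q_1,\dots,q_l$ are supplied by auxiliary randomness. With $Q=[q_1,\dots,q_N]$, we obtain
$$\bar T'^\top U'=QR'+[\tilde g_1,\dots,\tilde g_N],\qquad \bar T''Q=U''R''.$$
The matrix $R'$ is $\operatorname{diag}(\chi_l)$ minus an upper triangular matrix of independent $N(0,1)$ entries. The matrix $\bar T''Q$ is standard Gaussian by (P1). So its triangular factor $R''$ has chi variables with $m''-l+1$ degrees of freedom on the diagonal, and independent $N(0,1)$ entries above it.

A triangular Gaussian matrix of order $N$ has norm at most $C(\sqrt N+s)$ with probability at least $1-2e^{-s^2}$ [16, Theorem 4.4.5]. Together with concentration of the chi variables, this shows that
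$$\|R'-\sqrt{m'}I\|\le\eta\sqrt{m'},\qquad\|R''-\sqrt{m''}I\|\le\eta\sqrt{m''}\tag{3.11}$$
except with probability $e^{-cm}$, if $c$ is small in terms of $\eta$ and $\vartheta$.

At iteration $i$, keep the first $l$ columns and the leading $l\times l$ blocks. Suppose that $B_i$ holds and that these blocks satisfy (3.11). This event is determined before $g^i$ is drawn. Write $e^i=\nu_i\sqrt{m'}\,Qa^*$, so that $\|a^*\|\le1-2\vartheta$. The vector rounded in Step 1 is $R''a^*/\sqrt{m''}$. For $\eta\le\vartheta/2$ it follows that $\|a-a^*\|\le2\eta$ and $1-\|a\|^2\ge\vartheta$. Keeping the first $n$ coordinates of the $\tilde g_s$, we get
$$y^i=z+\nu_i\Big(\sum_sa_s\tilde g_s+\sqrt{1-\|a\|^2}\,g^i+\xi\Big),\qquad\|\xi\|\le3\eta\sqrt m,$$
where $\xi$ does not depend on $g^i$.

For a fixed net point $a$, put $\varphi_a(x)=\mathbb E\varphi\big(z+\nu_i(x+\sqrt{1-\|a\|^2}\,g)\big)$. Then $\mathbb E\varphi_a(\sum_sa_s\tilde g_s)=\mathbb E\varphi(z+\nu_ig)$. On the event just described, (P3) bounds the mean of $\varphi(y^i)$ over $g^i$ by
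$$e^{9\eta^2m/(2\vartheta)}\,\varphi_a\Big(\sum_sa_s\tilde g_s\Big)^{1/2}.$$
Sum this over all net points, of which there are at most $N(3/\eta)^N$, and apply Jensen's inequality. Finally choose $\eta$, and then $c$, so that $N(3/\eta)^Ne^{9\eta^2m/(2\vartheta)}\le e^{\beta m}$. □

We can now prove the reduction.

**Theorem 3.1.** *Suppose that conditions 1–3 hold. For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Consider any method with $k$ products, where*
$$k\log(2+R/\sigma)\le cm.\tag{3.12}$$
*Let $D\ge0$ and $\nu^2=(\sigma^2+D)/((1+\varepsilon)m)$. Then there is a denoiser $\psi$ such that, for every $z$ with $\|z\|\le R$,*
$$\mathbb P\big(\|\hat z-z\|^2\le D\big)\ge e^{-cm}\quad\Longrightarrow\quad\mathbb P\big(\|\psi(z+\nu g)-z\|^2\le D_\varepsilon\big)\ge1-e^{-cm}.$$

*Proof.* We may assume $D\le R^2$, since otherwise $\psi=0$ works. We may also assume $n\ge k$. Indeed, $z$ can be padded with zeros and $T$ with Gaussian columns, and the denoiser can pad its input with noise and discard the extra coordinates of its output.

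Put $\varepsilon'=\varepsilon/8$ and $B=\beta m$, where $\beta>0$ satisfies $\beta\le\varepsilon'^2/8$ and $13\sqrt\beta/\varepsilon'\le\varepsilon/6$. Apply Lemma 3.1 with $\varepsilon'$, and call its noise level $\nu_0$. Under (3.12), the ratios $k/m$, $kL/m$ and $1/m$ tend to zero uniformly as $c\to0$. So we may assume that $B\ge2$, $k/m\le\varepsilon/6$ and $c\le\beta/8$.

Define a denoiser $\psi_0$ as follows. With probability $1/2$ it returns $0$. Otherwise it runs the procedure of Lemma 3.1 and returns a uniformly chosen point of a $(\sqrt w\,k/m)$-net of the ball of radius $R$ in $W$. This net can be taken to have at most $e^{2kL}$ points. Let
$$q=\mathbb P\big(\|\psi_0(z+\nu_0g)-z\|\le\sqrt D+\sqrt w\,k/m\big).$$
If $\|z\|^2\le D$, then $q\ge1/2$. Otherwise, we use Lemma 3.1(a) and the bound $J\le(1+R/\sigma)^k$. For small $c$ they give
$$e^{-B/4}\le\mathbb P\big(\|\hat z-z\|^2\le D\big)^2\le e^{B/4}\big(q+e^{-B}\big).$$
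In both cases $q\ge e^{-B}$.

Apply Lemma 3.2 with $\varepsilon'$. The resulting denoiser works at noise variance $w/((1+2\varepsilon')^2m)\ge\nu^2$. With probability at least $1-3e^{-B}\ge1-e^{-cm}$, its error is at most $\sqrt D+\varepsilon\sqrt w/3$. The square of this number is at most $D_\varepsilon$. □

**Theorem 3.2.** *Suppose that conditions 1–3 hold. For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ such that the following statements hold for every $D\ge0$ and every subset $K$ of the ball $\{\|z\|\le R\}$.*

*(i) If a method satisfying (3.12) recovers each $z\in K$ to squared error $D$ with probability at least $e^{-cm}$, then*
$$m\ge(1+\varepsilon)^{-2}\,m_K(D_\varepsilon).$$

*(ii) If $m\ge(1+\varepsilon)\,m_K(D)$ and $\log(2+R/\sigma)\le cm$, then Algorithm 2.1, with suitable parameters and $N\le C\varepsilon^{-1}\log(2+R/\sigma)$, recovers each $z\in K$ to squared error $D_\varepsilon$ with probability at least $1-e^{-cm}$.*

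*Proof.* (i) The hypothesis also holds with any $D'\ge D$ in place of $D$. By (3.12), $1-e^{-cm}\ge1/2$. Hence Theorem 3.1 gives
$$\Gamma_K(D'_\varepsilon)\le\frac{(1+\varepsilon)m}{\sigma^2+D'}=\frac{(1+\varepsilon)^2m}{\sigma^2+D'_\varepsilon}.$$
The numbers $D'_\varepsilon$ cover $[D_\varepsilon,\infty)$, so (i) follows from (2.4).

(ii) We may assume $D<R^2$. Put $\vartheta=\varepsilon/20$. Let $N$ be the least integer with $(1+\vartheta)^N(\sigma^2+D)\ge\sigma^2+R^2$, and put $w_i=(1+\vartheta)^{N-i}(\sigma^2+D)$.

By (2.4), some denoiser attains squared error $w_{i+1}-\sigma^2$ on $K$, with probability at least $1/2$, at noise variance $(1+\varepsilon)w_{i+1}/((1+\vartheta)m)$. Apply Lemma 3.2 with parameter $\vartheta$ and $B=\beta m$, where $\beta=\beta(\varepsilon)$ is small. We obtain a denoiser $\psi_i$ for the level
$$\nu_i^2=\frac{(1+\varepsilon)w_{i+1}}{(1+\vartheta)(1+2\vartheta)m}$$
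such that, for every $z\in K$,
$$\mathbb P\big(\sigma^2+\|\psi_i(z+\nu_ig)-z\|^2>(1+\vartheta)w_{i+1}\big)\le3e^{-\beta m}.$$

We show by induction that $\sigma^2+\|z^i-z\|^2\le(1+\vartheta)w_i$ with high probability. This is true for $i=0$. If it is true for $i$, then $B_i$ holds, because
$$(1+\vartheta)^3(1+2\vartheta)\le(1+\varepsilon)(1-2\vartheta)^3.$$
Apply Lemma 3.3 with $\beta/4$, taking $\varphi(y)$ to be the probability that $\psi_i$ violates its error bound on input $y$. The inequality then holds at $i$ and fails at $i+1$ with probability at most $e^{-c'm}+\sqrt3\,e^{-\beta m/4}$, where $c'=c'(\varepsilon)>0$. Since $N\le Ccm/\varepsilon$, the lemma applies for small $c$, and these probabilities sum to at most $e^{-cm}$. The case $i=N$ proves (ii). □

**Corollary 3.1.** *Suppose that conditions 1–3 hold, and let $\varepsilon\in(0,1)$ and $D\ge0$. There is $c=c(\varepsilon)>0$ such that every method satisfying (3.12) can be replaced by one with $\lceil(1+\varepsilon)m\rceil$ measurements and at most $C\varepsilon^{-1}\log(2+R/\sigma)$ products, in the following sense. If the first method recovers $z$ to squared error $D$ with probability at least $e^{-cm}$, then the second recovers $z$ to squared error $D_\varepsilon$ with probability at least $1-e^{-cm}$.*

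*Proof.* Let $K$ be the set of all such $z$. Apply Theorem 3.2(i), and then Theorem 3.2(ii) at the level $D_{\varepsilon/7}$, both with $\varepsilon/7$ in place of $\varepsilon$. Note that $(1+\varepsilon/7)^3\le1+\varepsilon$. □

## 4. Applications

### 4.1. Recovery of digital signals

Theorem 3.2 shows that many products are needed when the measurements are too few for denoising. We now find how many, for digital signals at low noise.

Let $Z$ be a nonconstant random variable with finite support $\mathcal A\subset[-1,1]$. For a scalar standard Gaussian $g$, define the continuous functions
$$\operatorname{mmse}(\gamma)=\mathbb E\operatorname{Var}(Z\mid\sqrt\gamma Z+g),\qquad H(\gamma)=H(Z\mid\sqrt\gamma Z+g),$$
where the latter is the conditional Shannon entropy. Fix a sampling rate $\delta$ with $0<\delta<\sup_\gamma\gamma\operatorname{mmse}(\gamma)$. This is the range in which Bayes AMP stalls even without noise. Put
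$$\gamma_*=\inf\{\gamma:\gamma\operatorname{mmse}(\gamma)>\delta\},\qquad H_*=H(\gamma_*)>0.$$
Call $\delta$ *regular* if $\gamma\operatorname{mmse}(\gamma)<\delta$ for all $\gamma<\gamma_*$. All but countably many rates are regular, because the open intervals between first reaching and first exceeding a level are disjoint for different levels.

**Theorem 4.1.** *Suppose that conditions 1–2 hold. Let $z$ have independent entries distributed as $Z$, independent of $(T,r)$. Let $m/n\to\delta$ and $\sigma^2=\varsigma^2n$. Fix $\Delta\in(0,\delta/\gamma_*)$ and $\varepsilon\in(0,H_*)$. For every sufficiently small fixed $\varsigma>0$, the following statements hold as $n\to\infty$.*

*(i) Every method with at most $(H_*-\varepsilon)\,n/\log(1/\varsigma)$ products attains $\|\hat z-z\|^2\le\Delta n$ only with exponentially small probability.*

*(ii) If $\delta$ is regular, then some method with at most $(H_*+\varepsilon)\,n/\log(1/\varsigma)$ products attains $\|\hat z-z\|^2\le\Delta n$ with probability tending to one.*

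*Proof.* (i) Choose $\gamma_1>\gamma_*$ such that
$$\Delta<\delta/\gamma_1<\operatorname{mmse}(\gamma_1),\qquad H(\gamma_1)>H_*-\varepsilon/4.$$
Then choose $\vartheta,\beta\in(0,1)$ with $(1+2\vartheta)\delta/\gamma_1<\operatorname{mmse}(\gamma_1)-2\beta$. We apply Lemma 3.1 with $\vartheta$ in place of $\varepsilon$, and with
$$R=\sqrt n,\qquad w=(1+2\vartheta)m/\gamma_1,\qquad k=\lfloor(H_*-\varepsilon)n/\log(1/\varsigma)\rfloor.$$
Then $y=z+g/\sqrt{\gamma_1}$. For small $\varsigma$ and large $n$, the number $D=w-\sigma^2$ lies between $\Delta n$ and $(\operatorname{mmse}(\gamma_1)-2\beta)n$.

We write $\lesssim$ for an inequality that holds, for large $n$, up to a factor $e^{\kappa n}$ with $\kappa\to0$ as $\varsigma\to0$. Since $\varrho$ is bounded and $k/n$ tends to zero with $\varsigma$,
$$e^{CkL}\lesssim1,\qquad J\lesssim e^{(H_*-\varepsilon)n}.$$
The positive constants $c_1,c_2,c_3$ below do not depend on $\varsigma$.

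Let $\pi(\cdot\mid y)$ be the posterior law of $z$, and let $\mu$ be its mean. Call $x\in\mathcal A^n$ *typical* if
$$\|x-\mu\|^2\ge D+\beta n,\qquad\pi(x\mid y)\le e^{-(H_*-\varepsilon/2)n}.$$
Each of $\|z-\mu\|^2$, $-\log\pi(z\mid y)$ and $\|z\|^2$ is a sum of i.i.d. nonnegative variables. By Chernoff's bound, $z$ is typical and $\|z\|^2>D$, except with probability $e^{-c_1n}$.

Given $y$, the signal is independent of $(W,J)$. So Lemma 3.1(b) gives
$$\mathbb E\big[J(z)\mathbf 1\{z\text{ is not typical}\}\big]\lesssim e^{-c_1n}.$$
By Lemma 3.1(a) and Jensen's inequality, it remains to prove that $\mathbb E\sum_x\omega(x)\lesssim e^{-c_3n}$, where
$$\omega(x)=\pi(x\mid y)\,J(x)\,\mathbf 1\{x\text{ is typical},\ \operatorname{dist}(x,W)^2\le D\}.$$

Take a $\sqrt{\beta n/2}$-net of the ball of radius $\sqrt n$ in $W$, of size $\lesssim1$. Every $x$ with $\omega(x)>0$ satisfies $\|x-p\|^2\le D+\beta n/2$ for some net point $p$. Choose the $p$ for which the set $\mathcal B$ of these $x$ has the largest weight, and call that weight $\Omega$. Then $\sum_x\omega(x)\lesssim\Omega$.

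For $x\in\mathcal B$, typicality gives
$$2\langle x-\mu,p-\mu\rangle\ge\beta n/2+\|p-\mu\|^2.$$
So the component of $x-\mu$ along $p-\mu$ is at least $\sqrt{\beta n/2}$. Consequently,
$$\sum_{x,x'\in\mathcal B}\omega(x)\omega(x')\langle x-\mu,x'-\mu\rangle=\Big\|\sum_{x\in\mathcal B}\omega(x)(x-\mu)\Big\|^2\ge\frac{\beta n}2\Omega^2 .$$
Call a pair *aligned* if $\langle x-\mu,x'-\mu\rangle\ge\beta n/4$. All these inner products are at most $4n$. Therefore the aligned pairs in $\mathcal B\times\mathcal B$ have total weight at least $\beta\Omega^2/16$.

Fix $\zeta\in(0,1]$, independently of $\varsigma$, so small that every ball of radius $2\zeta\sqrt w$ contains at most $e^{\varepsilon n/4}$ points of $\mathcal A^n$. This is possible because two such points differ in $O(\zeta^2n)$ coordinates. We split the aligned pairs into two groups.

First let $\Omega_1$ be the weight of the aligned pairs with $\operatorname{dist}(x',W+\mathbb Rx)\ge\zeta\sqrt w$. The posterior is a product measure. By Hoeffding's inequality, two independent samples from it are aligned with probability at most $e^{-c_2n}$. Hence Lemma 3.1(b) gives $\mathbb E\Omega_1\lesssim e^{-c_2n}$.

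Next fix $x$. The points $x'\in\mathcal A^n$ with $\operatorname{dist}(x',W+\mathbb Rx)<\zeta\sqrt w$ are covered by $\lesssim1$ balls of radius $2\zeta\sqrt w$, since the subspace has dimension at most $k+2$. Each of these points has weight $\lesssim e^{-\varepsilon n/2}$. Their total weight is therefore at most a deterministic number $s\lesssim e^{-\varepsilon n/4}$.

We have shown that $\beta\Omega^2/16\le\Omega_1+s\Omega$. Thus
$$\Omega\le4\sqrt{\Omega_1/\beta}+16s/\beta,$$
and $\mathbb E\Omega\lesssim e^{-c_3n}$. Taking $\varsigma$ small proves (i).

(ii) We denoise for as long as possible, list the remaining candidates, and test them on reserved rows. The last stage is the analogue of Slepian–Wolf binning.

Choose $\gamma_2\in(0,\gamma_*)$ with $H(\gamma_2)<H_*+\varepsilon/4$. By regularity and compactness, there is $\vartheta\in(0,1/4)$ such that
$$(1+\vartheta)\big(\gamma\operatorname{mmse}(\gamma)+2\vartheta\big)<(1-2\vartheta)^4\delta\qquad\text{for }0\le\gamma\le\gamma_2.\tag{4.13}$$
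Put $\nu_i^{-2}=\gamma_2(1+\vartheta)^{i+1-N}$, where $N$ is so large that $2\nu_0^{-2}<(1-2\vartheta)^4\delta$. This $N$ depends on neither $n$ nor $\varsigma$.

Reserve $k'=\lfloor(H_*+3\varepsilon/4)n/\log(1/\varsigma)\rfloor$ rows. Take $\varsigma$ so small that $\varsigma^2\le\min\{1,\vartheta/\gamma_2\}$ and at least $(1-2\vartheta)\delta n$ rows remain. Run Algorithm 2.1 on the remaining rows, with $\psi_i$ the coordinatewise posterior mean at noise level $\nu_i$.

On the input $z+\nu_ig$, the squared error of $\psi_i$ exceeds $n(\operatorname{mmse}(\nu_i^{-2})+\vartheta/\gamma_2)$ with exponentially small probability. The event $B_0$ always holds. By (4.13), the stated error bound for $z^{i+1}$ implies $B_{i+1}$. Apply Lemma 3.3 with a sufficiently small $\beta$, and average over $z$. It follows that all the events $B_i$ hold except with exponentially small probability.

Now let $\pi$ be the posterior at noise variance $\nu_{N-1}^2=1/\gamma_2$, and put
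$$\mathcal L(y)=\{x\in\mathcal A^n:\pi(x\mid y)\ge e^{-(H_*+\varepsilon/2)n}\}.$$
This list has at most $e^{(H_*+\varepsilon/2)n}$ members. For one coordinate, the reciprocal of the posterior probability of the true value has mean $|\mathcal A|$. So Chernoff's bound applies, and $z\notin\mathcal L(z+\nu_{N-1}g)$ has exponentially small probability. By Lemma 3.3, the same is true of $z\notin\mathcal L(y^{N-1})$.

Read the reserved block $\tilde T$ with $k'$ products, and return the member of $\mathcal L(y^{N-1})$ with the least residual on that block. The block and its noise are independent of $z$ and of the list. A fixed $x$ with $\|x-z\|^2>\Delta n$ has residual no larger than that of $z$ with probability at most
$$\mathbb E\,e^{-\|\tilde T(x-z)\|^2/(8\sigma^2)}\le\Big(1+\frac\Delta{4\varsigma^2}\Big)^{-k'/2}\le e^{-(H_*+3\varepsilon/5)n},$$
for small $\varsigma$ and large $n$. A union bound over the list shows that the method succeeds with probability tending to one. It uses $k'+2N$ products, which is within the stated bound for large $n$. □

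Part (ii) also shows that (3.12) has the right order. With $k\log(2+R/\sigma)=O(m)$ it reaches an error for which the conclusion of Theorem 3.1, with small $\varepsilon$, would give a denoiser that beats the minimum mean squared error.

### 4.2. Image restoration

The results of Section 3 hold signal by signal, so they apply to any distribution of images in the ball, with any dependence between pixels. If a method satisfying (3.12) succeeds with probability $p$ on a random image, then the method of Corollary 3.1 succeeds with probability at least $p-2e^{-cm}$.

If the image is blurred by a known operator $A$ before it is sensed, so that $b=TAz+r$, the results apply to the class $AK$, with error $\|A(\hat z-z)\|$. They do not cover pure deblurring, where the whole operator is fixed and known.

The following bound can be checked directly from the geometry of a class, and it needs no restriction on $k$.

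**Corollary 4.1.** *Suppose that conditions 1–3 hold, and let $\rho\ge4\sqrt{\sigma^2+D}$. Consider $N_0$ images that lie in a ball of radius $2\rho$ and are pairwise at least $\rho$ apart. If a method with $k$ products recovers each of them to squared error $D$ with probability at least $1/2$, then*
$$\log N_0\le C\big(m+k\log(2+R/\sigma)\big).$$

*Proof.* Let $c=c(1/2)$ be the constant of Theorem 3.1. By adding rows that the method ignores, raise the number of measurements to $\tilde m=m+\lceil c^{-1}k\log(2+R/\sigma)\rceil$. Apply Theorem 3.1 at the level $D'\ge D$ with $\sigma^2+D'=\rho^2/16$. With probability at least $1/2$, the denoiser has error less than $\rho/2$, and so it identifies the image. Fano's inequality gives
$$\tfrac12\log N_0\le\log2+\frac{(2\rho)^2}{2\nu^2}=\log2+48\tilde m.\qquad\square$$

## Conclusion

For Gaussian sensing of bounded signals with positive Gaussian noise, every matrix-free method satisfying (3.12) yields a denoiser. The number of measurements that such methods need on any class is therefore given by (2.4), up to the losses stated in Theorem 3.2, and logarithmically many iterations attain it. Below this threshold, for i.i.d. digital signals at regular sampling rates, the number of products is governed at low noise by the entropy $H_*$. Non-Gaussian matrices, the exact count at a fixed noise level, and a polynomial-time version of the reduction remain open.
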